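\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\setlist[enumerate,1]{label=\normalfont{(\Roman*)},leftmargin=*}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\KL}{\mathcal{D}_{\mathrm{KL}}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\inp}[2]{\langle #1,#2\rangle}

\title{A Short Convergence Proof for Single-Loop Sampling in\\
Sinkhorn Distributionally Robust Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sinkhorn distributionally robust optimization (DRO) can be solved by alternating one
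Langevin step on the worst-case distributions with one momentum step on the decision.
The main theorem of Wang (2025) states that the mean-field form of this method reaches a
$\varrho$-stationary point in $\cO(\varrho^{-6}n/b)$ iterations, for $n$ samples and
batch size $b$. Most of its proof deals with a sampler and a target that move together.
We give a short, self-contained proof based on one observation: the square root of the
KL-divergence to the worst-case distribution is Lipschitz in the decision. This triangle
inequality lets us analyze every Langevin step with its target held fixed. The argument
uses fewer assumptions, and with a larger stepsize it gives $\cO(\varrho^{-4}n/b)$
iterations for the same algorithm. The parameter conditions of the original statement
need two corrections, which leave its rate unchanged and which we justify by examples.
\end{abstract}

\section{Introduction}

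In distributionally robust optimization (DRO), a decision is judged by its risk under the
least favorable distribution near the data. Sinkhorn DRO~\cite{WGX} measures nearness by
entropy-regularized optimal transport. Its worst-case distribution is a mixture of $n$
Gibbs distributions, one per sample, and each can be approximated by Langevin dynamics.

Wang~\cite{Wang} used this structure to design a single-loop algorithm. Each iteration
advances $b$ of the $n$ samplers by one step and then updates the decision. The main
result of that paper, \cite[Theorem~4.5]{Wang}, is a convergence rate for the mean-field
form of the algorithm. The difficulty is that each update of the decision moves the
targets of all the samplers. In finite-dimensional bilevel optimization, one handles this
motion with the triangle inequality. Because the KL-divergence has no such inequality in
general, the proof in~\cite{Wang} differentiates it along a joint interpolation of the
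sampler and the decision. This leads to the following question:
\begin{quote}
\textit{Does the KL-divergence obey a triangle inequality along the family of worst-case
distributions, so that the sampler and its target can be moved one at a time?}
\end{quote}
It does, and the inequality follows in a few lines from Pinsker's inequality. We use it
for three purposes.

\paragraph{A Short Proof.}
The gradient of the KL-divergence with respect to the decision is a multiple of the bias
of the hypergradient estimator, and this bias is controlled by the square root of the same
divergence. Hence the square root is Lipschitz (Lemma~\ref{lem:tri}). This one fact
handles the moving target for sampled and unsampled indices alike, and it also proves that
the objective is smooth. What remains is a Langevin step with a fixed target and a descent
inequality. We prove both in full and use no lemma from~\cite{Wang}.

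\paragraph{A Faster Rate.}
The proof gives an explicit error bound (Theorem~\ref{thm:main}). With stepsizes of the
order used in~\cite{Wang}, it yields the complexity $\cO(\varrho^{-6}n/b)$ stated there.
It also allows a ratio of stepsizes independent of $\varrho$, which yields
$\cO(\varrho^{-4}n/b)$. This confirms the suggestion made after
\cite[Theorem~4.5]{Wang} that the exponent $6$ can be improved.

\paragraph{Corrected Parameter Conditions.}
The statement in~\cite{Wang} omits a lower bound on the momentum parameter that its proof
uses, and its thresholds carry incorrect powers of the regularization parameter.
Remark~\ref{rem:statement} lists the differences between that statement and ours.

\subsection{Related Literature}

\noindent\textbf{Sampling for Sinkhorn DRO.}
The closest work is~\cite{Wang}, whose algorithm we analyze without change. Double-loop
methods with complexity of order $\varrho^{-6}$, up to logarithms, appear there and
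in~\cite{XZ}. The single-loop analysis in~\cite{Wang} extends that of Marion et
al.~\cite{Marion}, who treat one sampler and obtain the same exponent.

\smallskip\noindent\textbf{Langevin Dynamics.}
The fixed-target estimate in Lemma~\ref{lem:step} is known up to constants. Our proof of
it follows the interpolation argument of Vempala and Wibisono~\cite{VW}, in the form given
by Balasubramanian et al.~\cite{BCESZ} with a moment bound of Chewi et al.~\cite{CELSZ}.
For prescribed moving targets, Xin, Zhan and Zhang~\cite{XZZ} also separate sampling from
changes of target. They use the weak triangle inequality for R\'enyi divergences, which
raises the order of the divergence, and they compensate by hypercontractivity.
Lemma~\ref{lem:tri} involves the KL-divergence alone.

\smallskip\noindent\textbf{Descent-Ascent and Momentum Methods.}
Up to scaling, the KL-divergence here is the optimality gap of the inner maximization.
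Tracking such a gap is an established technique in minimax optimization, both under
Polyak--\L{}ojasiewicz conditions~\cite{YOLH} and over probability
distributions~\cite{Lu}. Lemma~\ref{lem:tri} is in the same spirit. The auxiliary sequence
that we use to remove the momentum is due to Ghadimi, Feyzmahdavian and
Johansson~\cite{GFJ}; see~\cite{LGY} for its use with stochastic gradients.

\subsection{Notations}
Let $[n]=\{1,\dots,n\}$, and let $\|\cdot\|$ be the Euclidean norm. We identify a
distribution with its density, and write
\[
\KL(\mu\|\nu)=\bE_\mu\Big[\log\frac{\mu}{\nu}\Big],\qquad
\mathrm{FD}(\mu\|\nu)=\bE_\mu\Big\|\nabla\log\frac{\mu}{\nu}\Big\|^2,\qquad
\mathcal{H}(\mu)=-\bE_\mu[\log\mu].
\]
For a sequence of random vectors $u=(u_k)$, set
$\|u\|_T^2=\frac1T\sum_{k=1}^T\bE\|u_k\|^2$. Our $L_1,L_2,L_G,\beta,b$ are denoted by
$L_{f,1},L_{f,2},L_{G,2},\beta_0,|I_k|$ in~\cite{Wang}.

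\subsection{Organizations}
Section~\ref{sec:setup} describes the problem and the assumptions. Section~\ref{sec:alg}
recalls the algorithm and states three lemmas and the theorem, and Section~\ref{sec:conc}
concludes. The proofs are in Appendix~\ref{app:proofs}. Appendix~\ref{app:examples}
contains the two examples, which the proofs do not use.

\section{Setup of Sinkhorn DRO}\label{sec:setup}

Fix samples $x^{(1)},\dots,x^{(n)}\in\bR^d$, a loss $f_\theta(z)$ with
$\theta\in\bR^{d_\theta}$, a penalty $\lambda>0$ and a regularization parameter
$\epsilon>0$. By strong duality~\cite{WGX}, the objective of penalized Sinkhorn DRO
equals, up to an additive constant,
\[
F(\theta)=\frac1n\sum_{i=1}^nF_i(\theta),\qquad
F_i(\theta)=\lambda\epsilon\log\int
\exp\Big(\frac{f_\theta(z)-\frac\lambda2\|z-x^{(i)}\|^2}{\lambda\epsilon}\Big)\diff z .
\]
We take this formula as the definition of $F$. The worst-case distribution for the $i$-th
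sample is
\begin{equation}\label{eq:gibbs}
\mu_*^{\theta,i}(z)=
\exp\Big(\frac{f_\theta(z)-\frac\lambda2\|z-x^{(i)}\|^2-F_i(\theta)}{\lambda\epsilon}\Big).
\end{equation}
The following conditions are a subset of \cite[Assumptions~3.2 and~3.6]{Wang}.

\begin{assumption}\label{ass}
\begin{enumerate}
\item For each $\theta$, the gradient $\nabla_zf_\theta(z)$ exists and is $L_2$-Lipschitz
in $z$.
\item For each $z$, the gradient $\nabla_\theta f_\theta(z)$ exists, is $L_2$-Lipschitz in
$\theta$, and has norm at most $L_1$.
\item Each $\mu_*^{\theta,i}$ is well defined and satisfies the log-Sobolev inequality
(LSI) with constant $\alpha>0$, that is,
$\KL(\cdot\|\mu_*^{\theta,i})\le\frac1{2\alpha}\mathrm{FD}(\cdot\|\mu_*^{\theta,i})$.
\end{enumerate}
\end{assumption}

Since $\nabla_\theta f$ is bounded, we may differentiate under the integral to get
\begin{equation}\label{eq:grad}
\nabla F_i(\theta)=\bE_{\mu_*^{\theta,i}}[\nabla_\theta f_\theta],\qquad
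\nabla F(\theta)=\frac1n\sum_{i=1}^n\bE_{\mu_*^{\theta,i}}[\nabla_\theta f_\theta].
\end{equation}
We call a random $\widehat\theta$ \emph{$\varrho$-stationary} if
$\bE\|\nabla F(\widehat\theta)\|^2\le\varrho^2$.

\begin{remark}[The Objective]
The upper-level function displayed in~\cite{Wang} is
$\frac1n\sum_i\bE_{\mu_*^{\theta,i}}[f_\theta]$, which leaves out the Sinkhorn penalty.
However, the hypergradient used throughout that paper is~\eqref{eq:grad}, the gradient of
the penalized objective. Thus we bound the same quantity as~\cite{Wang}.
\end{remark}

\section{Mean-Field Single-Loop Sampling Algorithm}\label{sec:alg}

For a stepsize $\tau>0$, let $\mathsf{P}_{\theta,i}\,\mu$ be the law of
\[
Z-\tau\Big(Z-x^{(i)}-\frac1\lambda\nabla_zf_\theta(Z)\Big)+\sqrt{2\tau\epsilon}\,\zeta,
\qquad Z\sim\mu\ \text{ and }\ \zeta\sim\mathcal{N}(0,\mathbf{I}_d)\ \text{ independent}.
\]
In this notation, \cite[Algorithm~3]{Wang} reads as follows.

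\begin{algorithm}[H]
\caption{Mean-field single-loop sampling~\cite{Wang}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\tau,\eta>0$, $\beta\in(0,1]$, $b\in[n]$, $T$, $\theta_0$, $r_0$, and
$\mu_0^{(i)}$ (by default $\mathcal{N}(x^{(i)},\epsilon\mathbf{I}_d)$)
\FOR{$k=0,\dots,T-1$}
\STATE Draw $I_k$ uniformly among the $b$-element subsets of $[n]$, independently of the past
\STATE $\mu_{k+1}^{(i)}=\mathsf{P}_{\theta_k,i}\,\mu_k^{(i)}$ for $i\in I_k$, and
$\mu_{k+1}^{(i)}=\mu_k^{(i)}$ for $i\notin I_k$
\STATE $v_{k+1}=\frac1b\sum_{i\in I_k}\bE_{\mu_k^{(i)}}[\nabla_\theta f_{\theta_k}]$
\STATE $r_{k+1}=(1-\beta)r_k+\beta v_{k+1}$ and $\theta_{k+1}=\theta_k-\tau\eta\,r_{k+1}$
\ENDFOR
\RETURN $\widehat\theta=\theta_k$, with $k$ uniform in $[T]$
\end{algorithmic}
\end{algorithm}

We take the initial data to be deterministic, so that the batches are the only randomness
in the iterates. For random initial data, condition on them and average the
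bound~\eqref{eq:main} below.

\subsection{Convergence Analysis of Algorithm~\ref{alg}}\label{sec:analysis}

Define the constants
\[
L_G=1+\frac{L_2}{\lambda},\qquad
L_F=L_2+\frac{L_1^2}{\lambda\epsilon},\qquad
\omega=\frac{4L_1^2\,n}{\lambda\epsilon^2\alpha\,b}\,\eta .
\]
The number $\omega$ measures the speed of the targets relative to that of the samplers.
The first lemma contains everything we need about the dependence of the targets on
$\theta$.

\begin{lemma}[Triangle Inequality]\label{lem:tri}
Let Assumption~\ref{ass} hold, and let $\KL(\mu\|\mu_*^{\theta,i})<\infty$. Then:
\begin{enumerate}
\item\label{tri:bias}
$\big\|\nabla F_i(\theta)-\bE_\mu[\nabla_\theta f_\theta]\big\|
\le L_1\sqrt{2\KL(\mu\|\mu_*^{\theta,i})}$.
\item\label{tri:tri} For every $\theta'$,
\[
\sqrt{\KL(\mu\|\mu_*^{\theta',i})}\le\sqrt{\KL(\mu\|\mu_*^{\theta,i})}
+\frac{L_1}{\sqrt2\,\lambda\epsilon}\|\theta'-\theta\|.
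\]
\item\label{tri:smooth} $\nabla F$ is $L_F$-Lipschitz.
\end{enumerate}
\end{lemma}

By part~\ref{tri:tri}, it is enough to study a Langevin step whose target stays fixed.

\begin{lemma}[One Langevin Step; cf.~\cite{VW,BCESZ}]\label{lem:step}
Let Assumption~\ref{ass} hold, and let $\tau\le1/(4L_G)$. For all $\mu$, $\theta$ and $i$,
\[
\KL(\mathsf{P}_{\theta,i}\,\mu\|\mu_*^{\theta,i})
\le e^{-\alpha\epsilon\tau}\KL(\mu\|\mu_*^{\theta,i})+2dL_G^2\tau^2 .
\]
\end{lemma}

Next, introduce the true gradient, the conditional mean of its estimator, and the sampling
error:
\[
g_k=\nabla F(\theta_k),\qquad
m_k=\frac1n\sum_{i=1}^n\bE_{\mu_k^{(i)}}[\nabla_\theta f_{\theta_k}],\qquad
K_k=\frac1n\sum_{i=1}^n\KL(\mu_k^{(i)}\|\mu_*^{\theta_k,i}).
\]
Applying the two lemmas in turn bounds the bias $m_k-g_k$.

\begin{lemma}[Bias Bound]\label{lem:bias}
Let Assumption~\ref{ass} hold, and let $\tau\le\min\{1/(4L_G),1/(\alpha\epsilon)\}$. Then
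\[
\|m-g\|_T^2\le B+\omega^2\|r\|_T^2,\qquad\text{where}\quad
B=\frac{8L_1^2\,nK_0}{\alpha\epsilon\tau bT}+\frac{16dL_G^2L_1^2\,\tau}{\alpha\epsilon}.
\]
\end{lemma}

The term $\omega^2\|r\|_T^2$ is absorbed by the decrease of the objective, which gives the
theorem. Let $\Delta=F(\theta_0)-\inf F$ and $D_0=\bE\|g_0-r_1\|^2$. As in~\cite{Wang},
the result has content only when $\Delta$ and $K_0$ are finite, and we assume that they
are.

\begin{theorem}[Convergence of Algorithm~\ref{alg}]\label{thm:main}
Let Assumption~\ref{ass} hold, and let
\begin{equation}\label{eq:stable}
\tau\le\min\Big\{\frac1{4L_G},\frac1{\alpha\epsilon}\Big\},\qquad
\omega\le\frac12,\qquad 4L_F\tau\eta\le\beta\le1 .
\end{equation}
Then, for every $T\ge1$,
\begin{equation}\label{eq:main}
\bE\|\nabla F(\widehat\theta)\|^2\le
\frac{2\Delta}{\tau\eta T}+\frac{D_0}{\beta T}+B
+\big(2L_F\tau\eta+\omega^2\beta\big)\frac{L_1^2}{b}.
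\end{equation}
Suppose also that $\varrho>0$ is sufficiently small and that
\begin{equation}\label{eq:param}
\tau\le\frac{\varrho^2\alpha\epsilon}{48dL_G^2L_1^2},\qquad
T\ge\max\Big\{\frac{12\Delta}{\eta\tau\varrho^2},\ \frac{6D_0}{\beta\varrho^2},\
\frac{48L_1^2\,nK_0}{\alpha\epsilon\tau b\varrho^2}\Big\}.
\end{equation}
Then $\widehat\theta$ is $\varrho$-stationary in each of the following cases.
\begin{enumerate}
\item\label{case:wang} \textup{(The regime of \cite[Theorem~4.5]{Wang}.)}
$\eta\le\varrho^2\lambda\epsilon\alpha b/(144L_1^2L_2^2n)$. If $\tau$ and $\eta$ equal
their upper bounds and $\beta=\varrho^2b/(6L_2^2)$, then \eqref{eq:stable} holds and
$T=\cO(\varrho^{-6}n/b)$ iterations suffice.
\item\label{case:fast} $\beta\le\varrho^2b/(6L_1^2)$. If $\tau$ and $\beta$ equal their
upper bounds and $\eta$ is the largest value allowed by~\eqref{eq:stable}, then
$T=\cO(\varrho^{-4}n/b)$ iterations suffice.
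\end{enumerate}
The hidden constants depend only on $\lambda,\epsilon,\alpha,L_1,L_2,d,\Delta,K_0$ and
$\|r_0\|$.
\end{theorem}

\begin{remark}[Comparison with the Statement in~\cite{Wang}]\label{rem:statement}
As in~\cite{Wang}, $\varrho$ is assumed small, the complexity is the number of iterations,
and $d$ enters through $\tau$. Case~\ref{case:wang} covers the upper bounds on $\beta$ and
$\eta$ printed there, and the first two bounds on $T$ are the same. We make two
corrections.

First, we require $4L_F\tau\eta\le\beta$. The proof in~\cite{Wang} imposes this condition,
with $L_2$ taken as the smoothness constant of $F$, and treats it as automatic. It is
automatic in case~\ref{case:wang} when $\beta$ is of order $\varrho^2$. With no lower
bound on $\beta$, the conclusion is false (Example~\ref{ex:beta}).

Second, the derivative of the KL-divergence in~\cite{Wang} omits the diffusion coefficient
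$\epsilon$ from the dissipation term. The threshold printed there is
$\tau\le\varrho^2\alpha/(384\epsilon dL_G^2L_1^2)$. It implies ours when
$\epsilon^2\ge1/8$, but for every small $\varrho$ it is insufficient on some instance with
small $\epsilon$ (Example~\ref{ex:tau}). We do not address whether the printed constant
can be kept once $\varrho$ is small in terms of $\epsilon$. Likewise, the third bound on
$T$ is printed with $L_2^2$ in place of our $L_1^2/\epsilon$. In case~\ref{case:wang},
either version follows from the first bound on $T$ for small $\varrho$, unless $\theta_0$
is already a minimizer.
\end{remark}

\begin{remark}[Comparison with the Proof in~\cite{Wang}]
The counterpart of Lemma~\ref{lem:bias} is \cite[Lemma~4.4]{Wang}. Its proof imports
from~\cite{Marion} a four-term formula for the derivative of the divergence when both
arguments move. It also needs a separate computation for the unsampled indices, and a
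moment bound from~\cite{VW} that rests on Talagrand's inequality. We need none of these.
We also dispense with the recursion for the momentum error in \cite[Lemma~4.3]{Wang}, the
variance assumption, and the Lipschitz continuity of $\nabla_zf$ in $\theta$ and of
$\nabla_\theta f$ in $z$.

The better rate also comes from Lemma~\ref{lem:tri}. In~\cite{Wang}, each move of the
target is charged a multiple of $\tau\eta(L_1^2+\|r_{k+1}\|^2)$. This charge does not
vanish at a stationary point, which forces $\eta=\cO(\varrho^2)$. The charge in
Lemma~\ref{lem:tri}\ref{tri:tri} vanishes with $r_{k+1}$.
\end{remark}

\section{Conclusion}\label{sec:conc}
Along the worst-case distributions of Sinkhorn DRO, the square root of the KL-divergence
satisfies a triangle inequality. This reduces the analysis of single-loop sampling to a
fixed-target estimate, and it lowers the iteration bound from order $\varrho^{-6}$ to
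order $\varrho^{-4}$. Like \cite[Theorem~4.5]{Wang}, our result concerns the mean-field
algorithm. With finitely many particles the decision depends on the Langevin noise, and a
further argument would be required.

\appendix
\section{Proofs of Technical Results in Section~\ref{sec:analysis}}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:tri}]
Part~\ref{tri:bias} follows from \eqref{eq:grad}, the bound $\|\nabla_\theta f\|\le L_1$,
and Pinsker's inequality $\int|\mu-\nu|\le\sqrt{2\KL(\mu\|\nu)}$.

For part~\ref{tri:tri}, let $\phi(\theta)=\KL(\mu\|\mu_*^{\theta,i})$.
By~\eqref{eq:gibbs},
\[
\lambda\epsilon\,[\phi(\theta')-\phi(\theta)]
=F_i(\theta')-F_i(\theta)-\bE_\mu[f_{\theta'}-f_\theta],
\]
where $|f_{\theta'}-f_\theta|\le L_1\|\theta'-\theta\|$. So $\phi$ is finite and
differentiable everywhere, with
$\lambda\epsilon\nabla\phi(\theta)=\nabla F_i(\theta)-\bE_\mu[\nabla_\theta f_\theta]$.
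By part~\ref{tri:bias}, $\|\nabla\sqrt{\phi+c}\,\|\le L_1/(\sqrt2\lambda\epsilon)$ for
every $c>0$. Integrate along the segment from $\theta$ to $\theta'$ and let $c\downarrow0$.

For part~\ref{tri:smooth}, take $\mu=\mu_*^{\theta,i}$, so that $\phi(\theta)=0$. The
first two parts give
\[
\|\nabla F_i(\theta')-\nabla F_i(\theta)\|
\le L_1\sqrt{2\phi(\theta')}
+\bE_\mu\|\nabla_\theta f_{\theta'}-\nabla_\theta f_\theta\|
\le L_F\|\theta'-\theta\|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Write $\pi=\mu_*^{\theta,i}=e^{-V}$, $M=L_G/\epsilon$ and $h=\tau\epsilon$. Then
$\nabla V$ is $M$-Lipschitz and $hM\le1/4$. We may assume $\KL(\mu\|\pi)<\infty$. We may
also assume that $\mu$ has bounded support. Indeed, if $\mu$ is conditioned on growing
balls, the right-hand side of the claim converges, and the left-hand side is lower
semicontinuous.

Let $Z_0\sim\mu$, and for $0<t\le h$ let $\rho_t$ be the density of
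\[
Z_t=Z_0-t\nabla V(Z_0)+\sqrt{2t}\,\zeta ,
\]
so that $\rho_h=\mathsf{P}_{\theta,i}\,\mu$. Differentiating this Gaussian mixture gives
\begin{equation}\label{eq:score}
\nabla\log\rho_t(Z_t)=-\bE[\zeta\mid Z_t]/\sqrt{2t}.
\end{equation}
Set
\[
u=\nabla\log\rho_t(Z_t)+\nabla V(Z_t),\qquad
w=\nabla V(Z_t)-\nabla V(Z_0),\qquad
J=\bE\|u\|^2=\mathrm{FD}(\rho_t\|\pi).
\]
The centers of the mixture are bounded, so $\log\rho_t$ and its first derivatives in
$(t,z)$ grow at most quadratically in $z$, locally uniformly in $t>0$. We may therefore
differentiate $\psi(t)=\KL(\rho_t\|\pi)=\bE[\log\rho_t(Z_t)+V(Z_t)]$ under the
expectation. Using $\int\partial_t\rho_t=0$ and then~\eqref{eq:score},
\begin{equation}\label{eq:deriv}
\psi'(t)=\bE\big\langle u,\,-\nabla V(Z_0)+\zeta/\sqrt{2t}\big\rangle
=\bE\inp{u}{w-u}\le-\tfrac34J+\bE\|w\|^2 .
\end{equation}
Next, expand the square in $J$, apply~\eqref{eq:score}, and note that $\zeta$ is centered
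and independent of $Z_t-\sqrt{2t}\,\zeta$. This gives
\[
\bE\|\nabla V(Z_t)\|^2
\le J+\frac{2}{\sqrt{2t}}\,
\bE\big\langle\zeta,\nabla V(Z_t)-\nabla V(Z_t-\sqrt{2t}\,\zeta)\big\rangle
\le J+2Md .
\]
Since $\|w\|\le M\|Z_t-Z_0\|$, $\nabla V(Z_0)=\nabla V(Z_t)-w$ and $tM\le1/4$, we obtain
\[
\bE\|w\|^2\le2t^2M^2\big(J+2Md+\bE\|w\|^2\big)+2tM^2d
\le\tfrac18\big(J+\bE\|w\|^2\big)+3tM^2d .
\]
Thus $\bE\|w\|^2\le J/4+4tM^2d$. By \eqref{eq:deriv} and the LSI,
\begin{equation}\label{eq:ode}
\psi'(t)\le-\alpha\psi(t)+4tM^2d .
\end{equation}
It remains to check the endpoint $t=0$. Adding independent noise does not decrease
entropy, and the bi-Lipschitz map $z\mapsto z-t\nabla V(z)$ has Jacobian at least
$(1-tM)^d$ almost everywhere. Hence
$\mathcal{H}(\rho_t)\ge\mathcal{H}(\mu)+d\log(1-tM)$. Since also
$\bE V(Z_t)\to\bE V(Z_0)$, we have $\limsup_{t\downarrow0}\psi(t)\le\KL(\mu\|\pi)$.
Integrating~\eqref{eq:ode} now gives
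$\psi(h)\le e^{-\alpha h}\KL(\mu\|\pi)+2h^2M^2d$, which is the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bias}]
All divergences below are finite, by induction using Lemmas~\ref{lem:tri}
and~\ref{lem:step}. Let
\[
a=\frac{\alpha\epsilon\tau b}{2n},\qquad
\widetilde K_k=\frac1n\sum_{i=1}^n\KL(\mu_{k+1}^{(i)}\|\mu_*^{\theta_k,i}).
\]
First move the samplers. Given the past, each index is selected with probability $b/n$.
Since $e^{-x}\le1-x/2$ on $[0,1]$, Lemma~\ref{lem:step} gives
\[
\bE\widetilde K_k\le(1-a)\,\bE K_k+2dL_G^2\tau^2\,b/n .
\]
Then move the targets. Square Lemma~\ref{lem:tri}\ref{tri:tri} and use
$(1-\frac a2)(x+y)^2\le x^2+\frac2ay^2$. For every realization of the batches,
\[
\Big(1-\frac a2\Big)K_{k+1}\le\widetilde K_k
+\frac1a\Big(\frac{L_1\tau\eta}{\lambda\epsilon}\Big)^2\|r_{k+1}\|^2 .
\]
Combine the two inequalities and average over $k=0,\dots,T-1$:
\[
\frac a2\cdot\frac1T\sum_{k=1}^T\bE K_k
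\le\frac{K_0}{T}+\frac{2dL_G^2\tau^2b}{n}
+\frac1a\Big(\frac{L_1\tau\eta}{\lambda\epsilon}\Big)^2\|r\|_T^2 .
\]
By Lemma~\ref{lem:tri}\ref{tri:bias} and convexity, $\|m_k-g_k\|^2\le2L_1^2K_k$.
Multiplying the last display by $4L_1^2/a$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\gamma=\tau\eta$, $s=\gamma/\beta$ and $\sigma^2=L_1^2/b$, so that
$L_F\gamma\le L_Fs\le1/4$. For the analysis, run one extra iteration $k=T$. Let $\bE_k$
denote expectation given $I_0,\dots,I_{k-1}$. The estimator $v_{k+1}$ averages $b$ vectors
drawn without replacement from $n$ vectors of norm at most $L_1$. Hence
$\bE_kv_{k+1}=m_k$ and $\bE_k\|v_{k+1}-m_k\|^2\le\sigma^2$. By convexity,
$\bE_k\|r_{k+1}\|^2\le(1-\beta)\|r_k\|^2+\beta\|m_k\|^2+\beta^2\sigma^2$, and summing over
$k\in[T]$ gives
\begin{equation}\label{eq:r}
\|r\|_T^2\le\|m\|_T^2+\frac{\bE\|r_1\|^2}{\beta T}+\beta\sigma^2 .
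\end{equation}

For $k\ge1$, let $y_k=\theta_{k-1}-sr_k$. The updates give $y_{k+1}=y_k-\gamma v_{k+1}$
and $y_k-\theta_k=-(s-\gamma)r_k$. In particular,
$\|\nabla F(y_k)-g_k\|\le L_Fs\|r_k\|$. By smoothness,
\begin{align*}
\frac2\gamma\,\bE_k[F(y_k)-F(y_{k+1})]
&\ge2\inp{\nabla F(y_k)}{m_k}-L_F\gamma\big(\|m_k\|^2+\sigma^2\big)\\
&\ge2\inp{g_k}{m_k}-L_Fs\big(\|r_k\|^2+\|m_k\|^2\big)
-L_F\gamma\big(\|m_k\|^2+\sigma^2\big)\\
&\ge\|g_k\|^2+\tfrac12\|m_k\|^2-\|m_k-g_k\|^2-L_Fs\|r_k\|^2-L_F\gamma\sigma^2 .
\end{align*}
Similarly, the first point $y_1=\theta_0-sr_1$ satisfies
\[
\frac2s\,[F(y_1)-F(\theta_0)]\le-2\inp{g_0}{r_1}+L_Fs\|r_1\|^2
\le\|g_0-r_1\|^2-\tfrac12\|r_1\|^2 .
\]
Telescoping over $k\in[T]$ and inserting Lemma~\ref{lem:bias}, we find
\[
\|g\|_T^2+\frac12\Big(\|m\|_T^2+\frac{\bE\|r_1\|^2}{\beta T}\Big)
\le\frac{2\Delta}{\gamma T}+\frac{D_0}{\beta T}+B+L_F\gamma\sigma^2
+(L_Fs+\omega^2)\|r\|_T^2 .
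\]
Since $L_Fs+\omega^2\le1/2$, inequality~\eqref{eq:r} bounds the last term by the second
term on the left plus $(L_F\gamma+\omega^2\beta)\sigma^2$. As
$\bE\|\nabla F(\widehat\theta)\|^2=\|g\|_T^2$, this proves~\eqref{eq:main}.

Under~\eqref{eq:param}, the three terms of~\eqref{eq:main} that contain $1/T$, one of
which is part of $B$, are each at most $\varrho^2/6$. The other part of $B$ is at most
$\varrho^2/3$. So it suffices to bound the last term of~\eqref{eq:main} by $\varrho^2/6$.
In case~\ref{case:wang}, $\gamma=\cO(\varrho^4)$ and $\omega=\cO(\varrho^2)$, so that term
is $\cO(\varrho^4)$. In case~\ref{case:fast}, \eqref{eq:stable} bounds it by
$\frac34\beta L_1^2/b\le\varrho^2/8$.

Finally, consider the two specific choices of parameters. In both, $1/\tau$ and $1/\beta$
are $\cO(\varrho^{-2})$, and $D_0\le(2L_1+\|r_0\|)^2$. So the last two bounds on $T$ are
$\cO(\varrho^{-4}n/b)$. In case~\ref{case:wang}, $\tau$, $\omega$, $\beta$ and
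$\gamma/\beta$ all tend to zero with $\varrho$, so \eqref{eq:stable} holds, and the first
bound on $T$ is $\cO(\varrho^{-6}n/b)$. In case~\ref{case:fast},
\[
\frac1\eta=\max\Big\{\frac{8L_1^2n}{\lambda\epsilon^2\alpha b},\
\frac{4L_F\tau}{\beta}\Big\}=\cO(n/b),
\]
and the first bound on $T$ is $\cO(\varrho^{-4}n/b)$.
\end{proof}

\section{Additional Results}\label{app:examples}

The following examples support Remark~\ref{rem:statement}. Both satisfy all the
assumptions of~\cite{Wang}. In both, $n=b=d=d_\theta=1$, $x^{(1)}=0$, $\theta_0=0$ and
$\mu_0^{(1)}=\mathcal{N}(0,\epsilon)$.

\begin{example}[The Momentum Parameter]\label{ex:beta}
Let $f_\theta(z)=\sin\theta$, $r_0=1$ and $0<\varrho\le1/2$. Then $D_0=K_0=0$, so the
conditions on $\tau,\eta,T$ in \cite[Theorem~4.5]{Wang} do not involve $\beta$. Fix
admissible values with $\tau\eta\le1$, and with $T$ so large that
$\frac1T\sum_{k=1}^T\cos^2(k\tau\eta)>1/3$. As $\beta\downarrow0$, we have $r_k\to1$ and
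$\theta_k\to-k\tau\eta$ for $k\le T$. Hence $\bE|F'(\widehat\theta)|^2>1/3>\varrho^2$ for
all small $\beta$.
\end{example}

\begin{example}[The Langevin Stepsize]\label{ex:tau}
Fix $0<\varrho\le1/5$. Let $\epsilon\le1/2$, $\lambda=1/\epsilon$, and
\[
f_\theta(z)=\big(\cos(z/\sqrt\epsilon)-e^{-1}\big)\sin\theta .
\]
We may take $L_1=2$ and $L_2=1/\epsilon$, so that $L_G=2$. The law
$\mathcal{N}(0,\epsilon)$ has LSI constant $1/\epsilon$. Perturbing its log-density by a
function of oscillation at most $2$ loses at most a factor $e^2$~\cite{HS}, so we may take
$\alpha=e^{-2}/\epsilon$. The threshold for $\tau$ printed in~\cite{Wang} is then
$\varrho^2/(6144e^2\epsilon^2)$, which allows $\tau=1$ when $\epsilon$ is small.

With $\tau=1$ and $\theta=0$, the Langevin step maps every distribution to
$\mathcal{N}(0,2\epsilon)$, under which $\partial_\theta f$ has mean zero. Take any
$\beta<1$, and choose $r_0=-\beta v_1/(1-\beta)$ so that $r_1=0$. By induction, $r_k=0$
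and $\theta_k=0$ for all $k\ge1$, whatever $\eta$ and $T$ are. However,
$F'(0)=e^{-1/2}-e^{-1}>1/5\ge\varrho$.
\end{example}

\end{document}
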